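# A Dichotomy for Minimum-Cost Network Design with Economies and Diseconomies of Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—In min-cost network design, $k$ demands are routed unsplittably in an undirected $n$-node network so as to minimize $\sum_e f_e(\ell_e)$, where $\ell_e$ is the load on link $e$. We ask which shapes of cost function permit a polylogarithmic approximation. Fix any nondecreasing cost formula, built from the load and from positive parameters using $+,\times,\div,\min,\max$ and rational powers. Each parameter may be shared by all links or chosen per link. We prove that the resulting problem either has a randomized $O(\log n\log k)$ approximation, or cannot be approximated within $2^{\log^{1/2-\varepsilon}n}$ unless NP has randomized quasi-polynomial time algorithms. The first case is the one in which economies of scale always precede diseconomies: up to constant factors, every instance has a load below which no average cost rises and above which none falls.**

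**The algorithm rests on a merging theorem. A routing that is cheap for the concave part of the costs and another that is cheap for the convex part can be combined into one that is cheap for both, at a loss of $O(\log n)$. The hardness result needs only a single source and sink, and it applies to uniform costs as simple as $c_e\min\{x^2,\theta\}$.**

***Index Terms*—approximation algorithms; hardness of approximation; Buy-at-Bulk; (dis)economies of scale.**

## I. Introduction

Suppose that traffic must be carried over a network in which link $e$ charges $f_e(x)$ for a load of $x$. The nature of the routing problem depends on the *average cost* $g_e(x)=f_e(x)/x$. When it falls with the load we have *economies of scale*, and demands should share links. This is Buy-at-Bulk network design. When it rises we have *diseconomies of scale*, and demands should spread out. Both cases have good approximation algorithms, which have little in common.

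Andrews, Antonakopoulos and Zhang [1] showed that the two effects can be handled together for one family of functions. Motivated by the energy consumption of networks, they gave a polylogarithmic approximation for $f_e(x)=c_e(\sigma+x^\alpha)$. They noted that their method extends to functions that are nearly flat up to some load and convex afterwards, and they asked about non-uniform costs.

Many simple functions fall outside this description. A link may offer a volume discount until it becomes congested, as in $\sqrt x+x^2/\theta$. A speed-scalable device may be replaceable by a large one of fixed cost, as in $\min\{\sigma+x^\alpha,\theta\}$. In this paper we classify all such formulas. The deciding feature is the *order* in which the two effects occur. The first example, which has the U-shaped average cost curve familiar from economics, admits a polylogarithmic approximation. The second does not, under a standard complexity assumption.

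### A. Model and Results

An instance consists of an undirected multigraph $G=(V,E)$ with $n\ge2$ nodes and $m$ links, and $k\ge2$ demands. Demand $i$ has terminals $s_i\ne t_i$ and a positive integer size $d_i$, and $D=\sum_i d_i$. A *routing* assigns a path to each demand. Its cost is $\sum_e f_e(\ell_e)$, and $\mathsf{opt}$ is the minimum cost. We have $f_e(0)=0$, and on $[1,\infty)$ each $f_e$ is positive and nondecreasing, with

$$f_e(2x)\le 2^\alpha f_e(x) \tag{1}$$

for a fixed integer $\alpha\ge1$. Hidden constants may depend on $\alpha$. Constant-factor errors in cost values affect only such constants, so we treat these values as rationals supplied by an oracle. An instance is *uniform* if its cost functions are multiples of a single function. Logarithms are base 2.

We measure the extent to which diseconomies precede economies by the *inversion*

$$I=\max\ \min\left\{\frac{g_e(a')}{g_e(a)},\ \frac{g_{e'}(b)}{g_{e'}(b')}\right\}. \tag{2}$$

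The maximum is over links $e,e'$, possibly equal, and integers $1\le a\le a'\le b\le b'\le D$. Thus $I=1$ for concave costs, for convex costs, and for U-shaped average costs with a common bottom.

Our first two results apply to general cost functions.

- *Small inversion is easy* (Theorem 7). There is a randomized polynomial-time $O(I^2\log n\log k)$ approximation.
- *Polynomially large inversion is hard* (Theorem 12). Suppose that for every large $L$ we can efficiently construct one or two functions with inversion $L^{\Omega(1)}$ at loads up to $L$. Then the problem with multiples of these functions has no $2^{\log^{1/2-\varepsilon}N}$ approximation, where $N=n+m+D$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$.

For costs given by a formula, there is nothing in between. A *cost formula* $f(x;\theta,\eta)$ is an expression built from $x$, positive constants, and two finite lists $\theta,\eta$ of positive parameters. The allowed operations are $+,\times,\div,\min,\max$ and powers with fixed rational exponents. We require it to be nondecreasing in $x\ge1$ for all parameter values. In the problem $\mathsf{ND}(f)$, the input specifies *global* parameters $\theta$, and for each link *local* parameters $\eta_e$ and a multiplier $c_e>0$. The cost of a positive load is $f_e(x)=c_ef(x;\theta,\eta_e)$.

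Our main result (Theorem 13) is that every $\mathsf{ND}(f)$ either has an $O(\log n\log k)$ approximation or is hard to approximate within $2^{\log^{1/2-\varepsilon}N}$, and that the case can be decided from $f$. Some examples follow, with $\alpha>1$ rational.

| Cost of a positive load $x$ | Uniform | Status |
|---|---|---|
| $c_e(\theta+x^\alpha)$, studied in [1] | yes | polylogarithmic |
| $c_e(\sqrt x+x^2/\theta)$ | yes | polylogarithmic |
| $c_e(\eta_e+\eta_e'\sqrt x+x)\max\{1,x/\theta\}^2$ | no | polylogarithmic |
| $c_e\min\{\theta+x^\alpha,\theta'\}$ | yes | hard |
| $c_e\,x^2/(\theta+x^2)$ | yes | hard |
| $c_e(\eta_e+x^\alpha)$ | no | hard |

The last row is the non-uniform problem raised in [1]. The other hard rows show that uniformity is not what made the first row tractable, and the third row shows that it is not needed.

### B. Related Work

Uniform Buy-at-Bulk has an $O(\log n)$ approximation [2], [3]. The non-uniform problem has an $O(\log^4k)$ approximation [4], which Gholami and Hajiaghayi recently improved to $O(\log k)$ [5]. Both versions have polylogarithmic hardness [6]. For convex costs of polynomial growth, greedy routing and randomized rounding give constant ratios [7], [8], [9].

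For $c_e(\sigma+x^\alpha)$, Antoniadis et al. [10] improved the ratio of [1] to $O(\log^\alpha k)$. Krishnaswamy et al. [11] treated the same function on nodes. With link-dependent startup costs, the ratios in [12], [13] are polynomial in the largest efficient load of a link. Label Cover hardness is known for undirected single-pair design with hard capacities that may not be exceeded [14], whereas costs satisfying (1) charge only a constant factor for a constant overload. We know of no earlier polylogarithmic approximation for general U-shaped average costs, and no earlier superpolylogarithmic hardness for uniform costs satisfying (1).

We borrow several ideas.

- Buying the paths of randomly sampled demands is the "hallucination" of [10], which is related to sample-and-augment [15]. Our analysis of the sample is in the spirit of the sampling lemma of Karger, Klein and Tarjan [16].
- Mansour and Peleg [17] used light spanners for a startup cost plus a linear term. We use the spanner bound of Chechik and Wulff-Nilsen [18].
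- The observation that the surviving edges of a greedy spanner keep their girth under deletions appears in [19].
- The contrast between one hop and three hops in a Label Cover graph is standard in hardness proofs for distance-constrained design, see e.g. [20].

### C. A Hard Example

Let $f(x)=\min\{x^2,M^2\}$, whose average cost rises until $x=M$ and then falls. Take an integer $w\in[M,M^{3/2}]$. Place one link of cost $(w/M^2)f$ in series with $w$ parallel links of cost $f$, and send $x\in[M,M^{3/2}]$ unit demands across.

The single link costs exactly $w$. The parallel links cost at least $\min\{M^2,x^2/w\}=x^2/w$, and at most $2x^2/w+2w$ if the demands are spread evenly. The whole network therefore acts like one link of cost $\Theta(w+x^2/w)$, which is efficient only at loads near $w$.

Since $w$ is ours to choose, a single function can imitate devices of many different sizes. The construction works because parallel copies move the rising part of the curve up to larger loads, where the falling part lies. With a U-shaped curve, parallel copies move the rising part further away from the falling part.

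## II. Overview

For the algorithm, we find a load $\mu$ that separates economies from diseconomies on all links at once. We then approximate $f_e$ by $h_e+\varphi_e$, where $h_e$ is concave and constant beyond $\mu$, and $\varphi_e$ is convex and linear below $\mu$. Known methods give a good routing $P$ for $h$ and a good routing $Q$ for $\varphi$. However, $P$ may overload links, while $Q$ may use too many links lightly.

To merge them, we sample demands and buy both paths of each sampled demand. Every demand then selects a *home* among the components of the bought network, according to a fixed ranking. The key fact is that the traffic on a link from demands that are not at home there is small, with an exponential tail. Each demand can therefore follow $P$ to its home. Within the home it follows $Q$, except where $Q$ makes an excursion. These excursions start and end in one component, and a greedy spanner procedure consolidates them.

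For the hardness result, we generalize the example above to obtain *valves*, which are cheap only at loads close to a prescribed size. Valves force the traffic to choose a few labels for each node of a Label Cover instance. In a satisfiable instance every unit of traffic crosses one constraint, and otherwise most units cross at least three. We replace each constraint by smaller copies of the whole construction, so that the gap is multiplied at every level.

## III. The algorithm

We may assign walks to demands, counting load with multiplicity, since shortening a walk to a path increases no load.

### A. Preprocessing

*a) Splitting the costs:* Call functions $(h_e,\varphi_e)_{e\in E}$ on $[0,\infty)$ a *split at $\mu$* if there are numbers $\sigma_e>0$ with the following properties.

- $h_e$ is concave and nondecreasing, with $h_e(0)=0$ and $h_e(x)=\sigma_e$ for $x\ge\mu$. It may jump at $0$.
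- $\varphi_e$ is convex, with $\varphi_e(x)=\sigma_ex/\mu$ for $x\le\mu$ and $\varphi_e(2x)\le2^\alpha\varphi_e(x)$ for all $x$.

**Lemma 1.** *We can compute in polynomial time a split such that $h_e+\varphi_e$ is within a factor $O(I)$ of $f_e$ on $[1,D]$. For positive loads, each $h_e$ is a minimum of $O(\log 2D)$ affine functions with nonnegative coefficients.*

*Proof:* Let $\mathcal P$ be the set of powers of two in $[1,D]$. For $\mu\in\mathcal P$ define

$$\mathsf{rise}(\mu)=\max_{e,\ a\le a'\le\mu}\frac{g_e(a')}{g_e(a)},\qquad \mathsf{fall}(\mu)=\max_{e,\ \mu\le b\le b'}\frac{g_e(b)}{g_e(b')},$$

where $a,a',b,b'\in\mathcal P$. By (2), the smaller of these two numbers is at most $I$.

Choose the least $\mu\in\mathcal P$ with $\mathsf{fall}(\mu)\le\mathsf{rise}(\mu)$. It exists because $\mathsf{fall}(\max\mathcal P)=1$. Then $\mathsf{fall}(\mu)\le I$. Moreover, either $\mu=1$ or $\mathsf{rise}(\mu/2)\le I$, so (1) gives $R:=\mathsf{rise}(\mu)\le2^{\alpha-1}I$.

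For $x>0$ set

$$h_e(x)=\min_{y\in\mathcal P,\ y\le\mu}f_e(y)\left(1+\frac{\min\{x,\mu\}}{y}\right),\qquad\sigma_e=h_e(\mu).$$

Let $\varphi_e(x)=\int_0^x\beta_e(t)\,dt$, where $\beta_e(t)=\sigma_e/\mu$ for $t<\mu$, and otherwise

$$\beta_e(t)=\frac{\sigma_e}{f_e(\mu)}\,\max\{g_e(y):y\in\mathcal P,\ \mu\le y\le t\}.$$

The slope $\beta_e$ is nondecreasing, and $\beta_e(2t)\le2^{\alpha-1}\beta_e(t)$ by (1). Hence we have a split, and $\varphi_e(x)=\Theta(x\beta_e(x))$.

Doubling the load changes each of $f_e,h_e,\varphi_e$ by at most a constant factor, so it suffices to compare them at $x\in\mathcal P$.

Suppose $x\le\mu$. The choice $y=x$ gives $h_e(x)\le2f_e(x)$. A term with $y\ge x$ is at least $f_e(x)$, and a term with $y<x$ is at least $xg_e(y)\ge f_e(x)/R$. Also $\varphi_e(x)\le h_e(x)$ by concavity. This settles $x\le\mu$, and shows that $\sigma_e/f_e(\mu)\in[1/R,2]$.

Suppose $x\ge\mu$. Then $h_e(x)\le\varphi_e(x)$, and the maximum defining $\beta_e(x)$ lies between $g_e(x)$ and $Ig_e(x)$. Hence $f_e(x)/R\le x\beta_e(x)\le2If_e(x)$. ■

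*b) Routing for the concave part:* Minimizing $\sum_eh_e(\ell_e)$ is a Buy-at-Bulk problem in which each link offers a menu of fixed and per-unit prices. Let $\rho$ be the approximation ratio available for it. We may take $\rho=O(\log k)$ by [5, Theorem 5.3], or $\rho=O(\log^4k)$ by [4]. Uniform instances have uniform $h_e$, so for them $\rho=O(\log n)$ also follows from [2], [3].

*c) Routing for the convex part:* Here we use the greedy rule of [7]. We include its short analysis for the generality that we need.

**Lemma 2.** *Routing each demand in turn on a path that least increases $\sum_e\varphi_e(\ell_e)$ gives an $O(1)$ approximation for this objective.*

*Proof:* Let $\ell$ be the final loads and $\ell^*$ the optimal ones. Each demand could have used its optimal path. Since increments of a convex function grow with the load, summing over the demands gives

$$\sum_e\varphi_e(\ell_e)\le\sum_e\big[\varphi_e(\ell_e+\ell_e^*)-\varphi_e(\ell_e)\big].$$

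Put $\xi=2^{-\alpha-1}$. If $\ell_e^*\le\xi\ell_e$, the bracket is at most $\xi\varphi_e(2\ell_e)\le\varphi_e(\ell_e)/2$ by convexity. Otherwise it is at most $\varphi_e((1+1/\xi)\ell_e^*)=O(\varphi_e(\ell_e^*))$. Rearranging proves the claim. ■

### B. Merging two routings

Fix a split, and rescale loads and demand sizes so that $\mu=1$. Let $P=(P_i)$ and $Q=(Q_i)$ be any two routings on simple paths, with loads $p_e$ and $q_e$. Write

$$A=\sum_eh_e(p_e),\qquad B=\sum_e\varphi_e(q_e).$$

The definition of a split implies that $h_e$ is subadditive, and that

$$\sigma_e\min\{1,x\}\le h_e(x)\le\sigma_e,\qquad\sigma_ex\le\varphi_e(x)=O\big(\sigma_e(x+x^\alpha)\big). \tag{3}$$

We write $\sigma(F)=\sum_{e\in F}\sigma_e$, and set $\Lambda=4\lceil\log n\rceil$. We need the following case of the light spanner theorem.

**Theorem 3** ([18], see also [21])**.** *There is an absolute constant $K_0$ such that every $n$-node multigraph with positive edge lengths has a subgraph that preserves all distances within a factor $\Lambda$, and whose total length is at most $K_0$ times that of a minimum spanning forest.*

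*a) Step 1: sampling.* Let $Z_i=P_i\cup Q_i$, which is a connected subgraph. Sample each demand $i$ independently with probability $\min\{1,\Lambda d_i\}$. Let $F$ be the set of links in the sampled subgraphs $Z_i$.

Number the nodes from 1 to $n$, and let the *rank* of a connected component be the largest number in it. The *home* $C_i$ of demand $i$ is the highest-ranked component of $(V,F)$ that meets $Z_i$. Isolated nodes count as components.

Demand $i$ is *exposed* at a link $e\in Z_i$ unless $e$ is a link of $C_i$, meaning that $e\in F$ and its ends lie in $C_i$. Let $y_e$ be the total size of the demands exposed at $e$. Clearly $y_e\le p_e+q_e$.

**Lemma 4.** *For every link $e$ and every $\tau\ge0$, we have $\Pr[\Lambda y_e>\tau]\le\exp(-\tau)$.*

*Proof:* Let $\mathcal D_e=\{i:e\in Z_i\}$. Condition on the sampling of all demands outside $\mathcal D_e$, and let $F'$ be the set of links that they contribute. For $i\in\mathcal D_e$, let $\mathsf{key}(i)$ be the highest rank of a component of $(V,F')$ that meets $Z_i$. Order $\mathcal D_e$ by nonincreasing key. This order does not depend on the sampling within $\mathcal D_e$.

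Suppose that $j\in\mathcal D_e$ is sampled, and that $i$ is $j$ or comes after it. Then $e\in F$. The component $C$ of $(V,F)$ containing $e$ meets $Z_i$. It also contains $Z_j$, so its rank is at least $\mathsf{key}(j)\ge\mathsf{key}(i)$.

All sampled subgraphs from $\mathcal D_e$ contain $e$ and thus lie in $C$. Any other component of $(V,F)$ is therefore a component of $(V,F')$, and if it meets $Z_i$ its rank is at most $\mathsf{key}(i)$. Distinct components have distinct ranks. Hence $C_i=C$, and $i$ is not exposed at $e$.

Consequently, every demand exposed at $e$ precedes the first sampled demand in the order. If $\Lambda y_e>\tau$, then the shortest prefix of total size exceeding $\tau/\Lambda$ contains no sampled demand. A demand is unsampled with probability at most $\exp(-\Lambda d_i)$, so this event has probability at most $\exp(-\tau)$. ■

Define

$$U=\sum_e\sigma_e\big(\Lambda y_e+(\Lambda y_e)^\alpha\big),\qquad r_e=\Lambda(p_e+q_e).$$

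The expectation of $\Lambda y_e+(\Lambda y_e)^\alpha$ is $O(1)$ by Lemma 4, and it is at most $2r_e$ when $r_e\le1$. Also $\Pr[e\in F]\le\min\{1,r_e\}$. Using (3), we obtain

$$\mathbb E[\sigma(F)+U]=O\Big(\sum_e\sigma_e\min\{1,r_e\}\Big)=O\big(\Lambda(A+B)\big). \tag{4}$$

*b) Step 2: travelling home.* We divide the traffic into *direct* traffic, *access* traffic and *requests*.

A sampled demand is routed on $Q_i\subseteq F$ as direct traffic. An unsampled demand whose path $P_i$ misses $C_i$ is routed on $P_i$ as access traffic. It is exposed at every link of this path.

For any other demand, let $a_i$ and $b_i$ be the first and last nodes of $P_i$ in $C_i$. The demand uses $P_i$ from $s_i$ to $a_i$ and from $b_i$ to $t_i$, as access traffic. It is exposed at all of these links, since each has an end outside $C_i$.

It remains to go from $a_i$ to $b_i$. Consider the walk that goes from $a_i$ back to $s_i$ along $P_i$, then to $t_i$ along $Q_i$, and then back to $b_i$ along $P_i$. Cut this walk at every visit to a node of $C_i$. There are two kinds of pieces.

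- A piece may be a single link of $C_i$. It then comes from the $Q_i$ portion of the walk, and the demand uses it as direct traffic.
- On every other piece, the demand is exposed at all links. We discard the piece if its ends coincide. Otherwise we shorten it to a simple path and call it a *request* of size $d_i$.

Unsampled demands have $d_i<1/\Lambda$, so every request has size at most 1. Its ends lie in one component of $(V,F)$. Routing each request between its ends completes the routing of all demands.

The direct load on $e$ is at most $q_e$, and is zero outside $F$. The access load is at most $\min\{p_e,y_e\}$. Each of the walks above uses a link at most twice, so the total size $w_e$ of the requests containing $e$ satisfies $w_e\le2y_e$.

*c) Step 3: routing the requests.* Let request $j$ have path $W_j$ and size $\hat d_j\le1$. We maintain an auxiliary multigraph $H$, which consists of the links of $F$ and some *shortcuts*. A shortcut represents the path of a request, and traffic sent over it follows that path in $G$.

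A link $e\in F$ has length $\sigma_e(1+x_e)^{\alpha-1}$ in $H$, where $x_e$ is the traffic sent over it so far as an edge of $H$. For $e\in E$, let $N_e$ count the shortcuts created so far whose paths contain $e$. The current *price* of request $j$ is $\sum_{e\in W_j}\sigma_e(1+N_e)^{\alpha-1}$.

**Procedure 1** Routing of requests

```
H ← (V, F); all x_e and N_e are 0
while some request is unrouted do
    j ← an unrouted request of least current price;  π_j ← that price
    if the ends of W_j are at distance more than Λ·π_j in H then
        add a shortcut for W_j to H, with permanent length π_j
        increase N_e by 1 for every e in W_j
    route j on a shortest path in H, and update the values x_e
    delete from H every shortcut that has carried total traffic ≥ 1
```

**Lemma 5.** *The loads $z_e$ that Procedure 1 places on the links of $G$ satisfy*

$$\sum_{e:\,z_e>0}\sigma_e(1+z_e)^\alpha=O\big(\sigma(F)+U\big).$$

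*Proof:* Let $x_e$ and $N_e$ denote final values, with $x_e=0$ outside $F$, and put

$$X=\sum_{e\in F}\sigma_e(1+x_e)^\alpha,\qquad\Psi=\sum_{e\in E}\sigma_eN_e^\alpha.$$

Each shortcut carries less than 2, so $z_e\le x_e+2N_e$. The sum to be bounded is therefore $O(X+\Psi)$.

Let $T$ be the sum, over the requests, of $\hat d_j$ times the length of the path used by $j$ in $H$ at the time of its routing. That length is at most $\Lambda\pi_j$, so

$$T\le\sum_e\sigma_e\,\Lambda w_e\,(1+N_e)^{\alpha-1}. \tag{5}$$

For $d\le1$ we have $(1+x+d)^\alpha-(1+x)^\alpha\le\alpha2^{\alpha-1}d(1+x)^{\alpha-1}$. Summing over all updates gives

$$X\le\sigma(F)+\alpha2^{\alpha-1}T. \tag{6}$$

The total length of all shortcuts ever created is $\sum_e\sigma_e\sum_{t=1}^{N_e}t^{\alpha-1}\ge\Psi/\alpha$. Each deleted shortcut carried traffic at least 1, so the deleted shortcuts have total length at most $T$.

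Now consider the surviving shortcuts, in the final graph $H$ with its final lengths. Prices never decrease and we always select the least one, so shortcuts are created in nondecreasing order of length. The lengths of links in $F$ never decrease either. Hence the ends of a survivor $j$ are at distance more than $\Lambda\pi_j$ in the subgraph formed by $F$ and the earlier survivors.

Apply Theorem 3 to $H$, obtaining $H'$. The links of $F$ span every component of $H$, so $H'$ has total length at most $K_0X$. We claim that $H'$ contains every survivor. If it omitted $j$, then $j$ would lie on a cycle of $H$ of length at most $(\Lambda+1)\pi_j$. Let $j'$ be the most recently created shortcut on this cycle. Then $\pi_{j'}\ge\pi_j$, so the rest of the cycle has length at most $\Lambda\pi_{j'}$. This contradicts the preceding paragraph.

The survivors thus have total length at most $K_0X$. Together with (6), this gives

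$$\Psi\le\alpha(T+K_0X)=O\big(\sigma(F)+T\big). \tag{7}$$

Finally, for $v\ge0$, an integer $N_e\ge0$ and $\xi\in(0,1]$, we have

$$v(1+N_e)^{\alpha-1}\le v+2^{\alpha-1}\big(\xi N_e^\alpha+\xi^{1-\alpha}v^\alpha\big).$$

This is clear for $N_e=0$, and otherwise follows by comparing $v$ with $\xi N_e$. Apply it in (5) with $v=\Lambda w_e\le2\Lambda y_e$, to get $T\le2^{\alpha-1}\xi\Psi+O(\xi^{1-\alpha}U)$. For a sufficiently small constant $\xi$, (7) yields $\Psi=O(\sigma(F)+U)$. The same bound follows for $T$, and then for $X$. ■

**Theorem 6** (Merging)**.** *Given a split and any two routings $P$ and $Q$, we can compute in randomized polynomial time a routing with loads $\ell_e$ such that*

$$\mathbb E\sum_e\big(h_e(\ell_e)+\varphi_e(\ell_e)\big)=O(\log n)\cdot\Big(\sum_eh_e(p_e)+\sum_e\varphi_e(q_e)\Big).$$

*Proof:* There are $O(kn)$ requests, so Steps 1–3 take polynomial time. Since $h_e$ is subadditive and $\varphi_e(2x)\le2^\alpha\varphi_e(x)$, we may bound the three kinds of traffic separately, at a constant loss.

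- Direct traffic has $h$-cost at most $\sigma(F)$ and $\varphi$-cost at most $B$.
- Access traffic has $h$-cost at most $A$ and, by (3), $\varphi$-cost $O(U)$.
- Requests cost $O(\sigma(F)+U)$ in total, by (3) and Lemma 5.

Taking expectations and using (4) completes the proof. ■

The loss in Theorem 6 is optimal up to a factor $O(\log\log n)$. Take a graph of average degree at least $\Delta=\lceil\log n\rceil$ and girth $\Omega(\log n/\log\log n)$ [22], with a demand of size $1/\Delta$ between the ends of each link. Let $h_e(x)=1$ for $x>0$, and $\varphi_e(x)=x$. Routing on a spanning forest gives $A\le2m/\Delta$, and routing each demand on its own link gives $B=m/\Delta$. Any routing either uses $m/2$ links, or sends $m/2$ demands on paths of length at least the girth minus one. Its cost is thus $\Omega(\log n/\log\log n)\cdot(A+B)$.

### C. Wrapping up

By Lemma 1, an optimal routing has $(h+\varphi)$-cost $O(I)\,\mathsf{opt}$. The preprocessing therefore finds routings with $A=O(I\rho)\,\mathsf{opt}$ and $B=O(I)\,\mathsf{opt}$. We merge them by Theorem 6, and lose another factor $O(I)$ in returning to the costs $f_e$.

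**Theorem 7.** *Undirected network design with nondecreasing costs satisfying (1) has a randomized polynomial-time algorithm of expected cost $O(I^2\rho\log n)\,\mathsf{opt}$. In particular, it has an $O(I^2\log n\log k)$ approximation.*

The ratio improves when the concave part is simple. For $c_e(\sigma+x^\alpha)$, take $\mu=\sigma^{1/\alpha}$, $h_e(x)=c_e\sigma$ for $x>0$, and $\varphi_e(x)=c_e\sigma\max\{x/\mu,(x/\mu)^\alpha\}$. The concave problem is then Steiner forest, which has a 2-approximation [23]. Theorem 6 gives a ratio of $O(\log n)$.

## IV. Hardness of approximation

Let $f_1,f_2$ be positive nondecreasing functions on $\{1,\dots,L\}$, possibly equal, with average costs $g_1,g_2$. Call them an *$(L,\delta)$-inversion* if there are integers $1\le a\le a'\le b\le b'\le L$ with

$$g_1(a')\ge L^\delta g_1(a),\qquad g_2(b)\ge L^\delta g_2(b').$$

Set $\gamma=\delta/5$. By decreasing $\delta$, we may assume that $1/\gamma$ is a positive integer. All demands in this section have size 1, and every link cost is a positive multiple of $f_1$ or $f_2$.

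### A. Valves

**Lemma 8.** *Let $S\ge2$ and $J\ge1$ be integers, and let $L\ge(2S)^{J/\gamma}$. Given an $(L,\delta)$-inversion, we can compute in time $\operatorname{poly}(L)$ positive integers $a_0\le u_0<\dots<u_J\le L$, with $u_{i+1}\ge Su_i$, that have the following property. For every $i\ge1$ and every multiple $w$ of $a_0$ in $[u_i/2,u_i]$, we can build a two-terminal network with at most $2w$ links, called a* valve of size $w$*, such that*

1. *$w$ units can be sent across it at cost at most $12w$; and*
2. *for $u_0\le x\le u_J$, sending $x$ units across it costs at least $x\cdot\max\{x/w,w/x\}^\gamma$.*

*Proof:* All loads below are integers. Put $R=L^{2\gamma}$, so that $L^\delta\ge2R^2$. We first arrange that

$$g_1(x)\ge Rg_1(a)\ \text{ for all }x\in[a',b'],\qquad g_2(b)\ge Rg_2(b'). \tag{8}$$

If $g_1(x)>g_1(a')/R$ throughout $[a',b']$, this already holds. Otherwise let $b''$ be the first point of that interval where this inequality fails. Since $f_1$ is nondecreasing,

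$$g_1(b'')\ge g_1(b''-1)/2>g_1(a')/(2R)\ge Rg_1(a).$$

Replacing $(f_2,b,b')$ by $(f_1,a',b'')$ then gives (8).

Let $a_0$ minimize $g_1(x)x^{-\gamma}$ over $[a,b']$. By (8), the point $a$ is better than every point of $[a',b']$, so $a_0<a'\le b$. By the choice of $a_0$,

$$g_1(x)\ge g_1(a_0)\,(x/a_0)^\gamma\qquad\text{for }a_0\le x\le b'. \tag{9}$$

Next let $\psi(x)=g_2(x)x^\gamma$. Then $x\psi(x)$ is nondecreasing, and (8) gives $\psi(b')\le\psi(b)L^{-\gamma}$. For $0\le i\le J$, let $u_i$ be the first point $x\ge b$ with $\psi(x)\le\psi(b)(2S)^{-i}$. Thus $u_0=b$ and $u_J\le b'$.

One step decreases $\psi$ by at most a factor 2, so $\psi(u_i)\ge\psi(b)(2S)^{-i}/2$. It follows that $u_{i+1}/u_i\ge\psi(u_i)/\psi(u_{i+1})\ge S$. Since $u_i$ is the first point below its threshold, we also have

$$g_2(x)\ge g_2(u_i)\,(u_i/x)^\gamma\qquad\text{for }u_0\le x\le u_i. \tag{10}$$

The valve consists of one link of cost $4f_2/g_2(u_i)$, in series with $w/a_0$ parallel links of cost $4f_1/g_1(a_0)$. If $w$ units are spread evenly, the single link costs at most $4u_i\le8w$ and the parallel links cost $4w$. This proves property 1.

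For property 2, note that $w\ge u_0$, and distinguish three cases.

- If $x\le w$, then by (10) the single link costs at least $4x(w/x)^\gamma$.
- If $w\le x\le2w$, it costs at least as much as at load $w$, hence at least $4w\ge2x\ge x(x/w)^\gamma$.
- If $x\ge2w$, at least half of the traffic uses parallel links of load at least $xa_0/(2w)\ge a_0$. By (9), these links cost at least $2x(x/2w)^\gamma\ge x(x/w)^\gamma$. ■

### B. The construction

A Label Cover instance is a bipartite graph with an alphabet $\Sigma$, $|\Sigma|\ge2$, and a set of *accepted* pairs of labels for each edge. A labeling of the nodes satisfies an edge if it assigns an accepted pair to its ends.

**Theorem 9** ([24], [25], see [26])**.** *Given a 3SAT formula of size $\nu$ and an integer $\kappa\ge1$, one can construct in time $\nu^{O(\kappa)}$ a biregular Label Cover instance with $|\Sigma|=2^{O(\kappa)}$ that has the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $2^{-\kappa}$ fraction of them.*

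We may assume that both sides have the same number $n_0$ of nodes, and hence the same degree $\Delta$. To achieve this, replace each node by as many copies as there are nodes on the opposite side, and join all copies of adjacent nodes. The optimum fraction is unchanged, as one sees by selecting a random copy of each node.

Let $r\ge1$ be the number of levels, and set

$$\Gamma=2^r,\qquad\omega=\Gamma^{1/\gamma},\qquad K=2\Gamma\omega^2,\qquad2^\kappa=2\Gamma K^2\omega^2.$$

Thus $\kappa=O(r)$. Apply Lemma 8 with

$$S=\max\{n_0,\Delta,3|\Sigma|^2\},\qquad J=3r+1,\qquad L=(2S)^{J/\gamma}=\nu^{O(r^2)}.$$

We now choose the valve sizes. Let $z_0$ be the largest multiple of $a_0$ not exceeding $u_{r+1}$. For $j=1,\dots,r$, let

- $w_j$ be the largest multiple of $\Delta z_{j-1}$ not exceeding $u_{r+2j}$; and
- $z_j$ be the largest multiple of $n_0w_j$ not exceeding $u_{r+2j+1}$.

Because $u_{i+1}\ge Su_i$, each of these numbers is positive, and hence at least half of its upper bound. All are multiples of $a_0$, so all are valid valve sizes.

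We define two-terminal networks $G_0,\dots,G_r$. The network $G_0$ is a valve of size $z_0$, which we also call its *entrance valve*. For $j\ge1$, the network $G_j$ has terminals $s,t$ and is built from $z_j/(n_0w_j)$ disjoint copies of the Label Cover graph, as follows.

1. An *entrance valve* of size $z_j$ joins $s$ to a new node $s'$.
2. A *node valve* of size $w_j$ joins $s'$ to each left node. Likewise, one joins each right node to $t$.
3. For each left or right node $v$ and each $\lambda\in\Sigma$, a *label valve* of size $w_j$ joins $v$ to a new node $(v,\lambda)$.
4. For each edge $vv'$ and each accepted pair $(\lambda,\lambda')$, we place $w_j/(\Delta z_{j-1})$ parallel copies of $G_{j-1}$ between $(v,\lambda)$ and $(v',\lambda')$. The edge $vv'$ itself is not included.

Our instance is $G_r$, with $z_r$ unit demands between its terminals. No load exceeds $z_r\le u_J$.

The valves in items 1–3 have total size $(2|\Sigma|+3)z_j$, and item 4 uses at most $|\Sigma|^2z_j/z_{j-1}$ copies of $G_{j-1}$. By induction,

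$$\text{the valves in }G_j\text{ have total size at most }(3|\Sigma|^2)^jz_j\le S^jz_j. \tag{11}$$

In particular, the instance has $N=O(L^2)$ and can be built in time $\operatorname{poly}(L)$.

### C. Analysis

**Lemma 10.** *If the formula is satisfiable, then $\mathsf{opt}\le12(5r+1)z_r$.*

*Proof:* Fix a labeling that satisfies all edges. To send $z_j$ units across $G_j$, send $w_j$ units to each left node and on to its label. Divide them evenly among the $\Delta$ incident edges, and then among the parallel copies of $G_{j-1}$ for the chosen pair of labels. Each such copy receives $z_{j-1}$ units, which we route recursively. Each right node collects $w_j$ units through its label.

Every valve that is used carries exactly its size, and so costs at most 12 per unit. Each demand crosses $5r+1$ valves. ■

**Lemma 11.** *If the formula is unsatisfiable, then $\mathsf{opt}\ge\Gamma z_r/4$.*

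*Proof:* Suppose that a routing on simple paths costs less than $\Gamma z_r/4$. A valve or a copy of $G_j$ is attached to the rest of the network only at its terminals. A path therefore either crosses it once, from terminal to terminal, or uses none of its links.

*Most demands use only well-loaded valves.* Consider a valve of size $w$ and load $x$. Call it *light* if $x<u_0$. Otherwise call it *regular* if $w/\omega\le x\le\omega w$, and *costly* if not.

Every valve has size at least $z_0\ge S^{r+1}u_0/2$. By (11), the light valves have total load at most $u_0S^rz_r/z_0\le2z_r/S\le z_r/4$. By Lemma 8, a costly valve costs at least $\Gamma$ per unit, so costly valves have total load less than $z_r/4$. Hence at least $z_r/2$ demands cross only regular valves. Call these demands *good*.

A regular valve costs at least 1 per unit. The total load $Y$ of all regular valves thus satisfies

$$Y<\Gamma z_r/4. \tag{12}$$

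*Few good crossings are short.* Let $j\ge1$. If we remove the copies of $G_{j-1}$ from a copy of $G_j$, we are left with two trees of valves, one containing $s$ and the other containing $t$. Each removed copy joins the two trees. A crossing of $G_j$ therefore uses an odd number of copies of $G_{j-1}$.

Call the crossing *short* if it uses exactly one. It then follows the route $s,s',v,(v,\lambda),(v',\lambda'),v',t$, or its reverse, for some edge $vv'$ and accepted pair $(\lambda,\lambda')$.

Fix a copy of $G_j$ that is crossed by some good demand, so that its entrance valve is regular. Let $\mathcal L(v)$ be the set of labels of $v$ whose label valves are regular. Call $v$ *crowded* if $|\mathcal L(v)|>K$.

A good short crossing through a crowded node $v$ uses the node valve of $v$, which must then be regular. So there are at most $\omega w_j$ such crossings. The regular label valves of $v$ have total load at least $Kw_j/\omega$. The number of these crossings is therefore at most $\omega^2/K=1/(2\Gamma)$ times that load.

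The remaining good short crossings use an edge $vv'$ with neither end crowded, and an accepted pair in $\mathcal L(v)\times\mathcal L(v')$. Label each node uniformly at random from its list, or arbitrarily if the list is empty. Each such combination of an edge and a pair is selected with probability at least $K^{-2}$. There are $\Delta z_j/w_j$ edges in all, so Theorem 9 bounds the number of combinations by $K^22^{-\kappa}\Delta z_j/w_j$.

Each combination corresponds to $w_j/(\Delta z_{j-1})$ copies of $G_{j-1}$. Each of those is crossed by at most $\omega z_{j-1}$ good demands, since good demands cross only regular entrance valves. The number of remaining good short crossings is thus at most

$$K^22^{-\kappa}\omega z_j=\frac1{2\Gamma}\cdot\frac{z_j}{\omega}.$$

This is at most $1/(2\Gamma)$ times the load of the entrance valve of our copy of $G_j$.

We have charged the good short crossings to regular valves at rate $1/(2\Gamma)$, and no valve is charged twice. By (12), all copies of $G_j$ together have at most $Y/(2\Gamma)<z_r/8$ good short crossings.

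*Crossings multiply.* Let $\tau_j$ be the total number of crossings of copies of $G_j$ by good demands. Then $\tau_r\ge z_r/2$. A crossing that is not short uses at least three copies of $G_{j-1}$. So whenever $\tau_j\ge z_r/2$,

$$\tau_{j-1}\ge3(\tau_j-z_r/8)\ge2\tau_j.$$

By induction, $\tau_0\ge\Gamma z_r/2$. But each good crossing of a copy of $G_0$ contributes one unit to $Y$, which contradicts (12). ■

**Theorem 12.** *Fix $\delta,\varepsilon>0$. Suppose that for every sufficiently large $L$, an $(L,\delta)$-inversion $f_1,f_2$ can be computed in time $\operatorname{poly}(L)$. Consider the instances whose link costs are positive multiples of the functions in one such pair, and which have at most $L$ unit demands, all between the same two nodes. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$, no randomized polynomial-time algorithm approximates these instances within $2^{\log^{1/2-\varepsilon}N}$. If $f_1=f_2$, the instances are uniform.*

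*Proof:* We may assume $\varepsilon<1/2$. Take $r=\lceil(\log\nu)^{1/\varepsilon}\rceil$. The construction runs in time $\nu^{O(r^2)}=\nu^{\operatorname{polylog}\nu}$, and $\log N=O(r^{2+\varepsilon})$. Hence $\log^{1/2-\varepsilon}N=O(r^{1-\varepsilon})$.

Lemmas 10 and 11 give a gap of $2^r/(48(5r+1))$, which for large $\nu$ exceeds three times the assumed ratio. By Markov's inequality, the algorithm would distinguish satisfiable from unsatisfiable formulas with probability at least $2/3$. ■

## V. The dichotomy

Fix a cost formula $f(x;\theta,\eta)$. From now on, hidden constants may depend on $f$. We pass to logarithmic coordinates $X=\log x$, $\Theta=\log\theta$ and $\mathrm H=\log\eta$.

Define the *tropicalization* $\mathcal T(X;\Theta,\mathrm H)$ of $f$ as usual. Replace each variable by its logarithm, each constant by $0$, $+$ by $\max$, $\times$ by $+$, $\div$ by $-$, and a power by multiplication with its exponent. The operations $\min$ and $\max$ are unchanged. Since $\max\{y,y'\}\le y+y'\le2\max\{y,y'\}$ for positive numbers, induction on the formula gives a constant $C$ such that

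$$\big|\log f(x;\theta,\eta)-\mathcal T(X;\Theta,\mathrm H)\big|\le C \tag{13}$$

for all positive arguments. The function $\mathcal T$ is continuous and positively homogeneous, with finitely many linear pieces, all rational. In particular it is Lipschitz, so (1) holds for some $\alpha$ that depends only on $f$.

Let $\mathcal G=\mathcal T-X$, which approximates the logarithm of the average cost. Call $f$ *inverted* if there are $\Theta,\mathrm H_1,\mathrm H_2$ and $0\le X_1\le X_2\le X_3\le X_4$ with

$$\mathcal G(X_2;\Theta,\mathrm H_1)>\mathcal G(X_1;\Theta,\mathrm H_1),\qquad\mathcal G(X_3;\Theta,\mathrm H_2)>\mathcal G(X_4;\Theta,\mathrm H_2). \tag{14}$$

In words, for one setting of the global parameters, some link has a growth exponent above 1 at smaller loads, and some link has a growth exponent below 1 at larger loads. This is an existential sentence of linear arithmetic over the reals, so it is decidable.

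**Theorem 13** (Dichotomy)**.** *Let $f$ be a cost formula.*

1. *If $f$ is not inverted, then $\mathsf{ND}(f)$ has a randomized polynomial-time $O(\log n\log k)$ approximation.*
2. *If $f$ is inverted, then for every $\varepsilon>0$, $\mathsf{ND}(f)$ has no randomized polynomial-time $2^{\log^{1/2-\varepsilon}N}$ approximation, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$. This holds even for unit demands between a single pair of nodes.*

*Proof:* Suppose that $f$ is not inverted. The multipliers $c_e$ cancel in (2). By (13), one of the two ratios in (2) is always at most $2^{2C}$. Every instance therefore has $I=O(1)$, and Theorem 7 applies.

Suppose that $f$ is inverted. By continuity, (14) has a rational solution. By homogeneity, it has an integer solution in which both inequalities hold with a margin of at least 1. Note that $X_4\ge1$.

Given $L$, let $\tau=\lfloor(\log L)/X_4\rfloor$. Use the global parameters $2^{\tau\Theta}$, and let $f_1$ and $f_2$ be the functions with local parameters $2^{\tau\mathrm H_1}$ and $2^{\tau\mathrm H_2}$. These parameters have $O(\log L)$ bits.

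The loads $2^{\tau X_1}\le\dots\le2^{\tau X_4}$ are integers not exceeding $L$. By homogeneity and (13), $g_1$ rises between the first two of them, and $g_2$ falls between the last two, each by a factor of at least $2^{\tau-2C}$. For large $L$ this is at least $L^{1/(2X_4)}$. Theorem 12 now applies with $\delta=1/(2X_4)$. ■

The entries of the table in Section I-A follow by reading off growth exponents. In the first two rows, the exponent passes from below 1 to above 1 as the load grows. In the third row, it is at most 1 below $\theta$ and at least 2 above $\theta$, on every link. In the fourth and fifth rows, an exponent above 1 is followed by the exponent 0. In the last row, a link with $\eta_e=1$ has exponent $\alpha$ at small loads, while a link with large $\eta_e$ still has exponent 0 at larger loads.

## VI. Conclusion

We have classified undirected min-cost network design for all nondecreasing subtraction-free cost formulas. Under a standard complexity assumption, a polylogarithmic approximation exists precisely when diseconomies of scale never precede economies of scale. On the tractable side, the problem is at most a factor $O(\log n)$ harder to approximate than Buy-at-Bulk.

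Our results leave some gaps. For functions that are not given by a fixed formula, the inversion can be superpolylogarithmic but subpolynomial, and then our theorems do not decide whether a polylogarithmic approximation exists. We have not proved an upper bound matching Theorem 12. We also do not know whether the two logarithmic losses in Theorem 7 must multiply. Finally, Step 3 uses the fact that costs lie on links, and it would be interesting to learn whether the same dichotomy holds for costs on nodes.

## References

[1] M. Andrews, S. Antonakopoulos, and L. Zhang, "Minimum-cost network design with (dis)economies of scale," in *Proceedings of IEEE FOCS*, 2010. Journal version in *SIAM Journal on Computing*, vol. 45, no. 1, pp. 49–66, 2016.

[2] B. Awerbuch and Y. Azar, "Buy-at-bulk network design," in *Proceedings of IEEE FOCS*, 1997, pp. 542–547.

[3] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, vol. 69, pp. 485–497, 2004.

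[4] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour, "Approximation algorithms for nonuniform buy-at-bulk network design," *SIAM Journal on Computing*, vol. 39, no. 5, pp. 1772–1798, 2010.

[5] I. Gholami and M. T. Hajiaghayi, "Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap," arXiv:2611.06894, 2026.

[6] M. Andrews, "Hardness of buy-at-bulk network design," in *Proceedings of IEEE FOCS*, 2004, pp. 115–124.

[7] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, "Load balancing in the $L_p$ norm," in *Proceedings of IEEE FOCS*, 1995, pp. 383–391.

[8] M. Andrews, A. Fernández Anta, L. Zhang, and W. Zhao, "Routing for power minimization in the speed scaling model," *IEEE/ACM Transactions on Networking*, vol. 20, no. 1, pp. 285–294, 2012.

[9] K. Makarychev and M. Sviridenko, "Solving optimization problems with diseconomies of scale via decoupling," *Journal of the ACM*, vol. 65, no. 6, 2018.

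[10] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs, and C. Stein, "Hallucination helps: Energy efficient virtual circuit routing," *SIAM Journal on Computing*, vol. 49, no. 1, pp. 37–66, 2020.

[11] R. Krishnaswamy, V. Nagarajan, K. Pruhs, and C. Stein, "Cluster before you hallucinate: Node-capacitated network design and energy efficient routing," *SIAM Journal on Computing*, vol. 53, no. 3, pp. 588–623, 2024.

[12] Y. Emek, S. Kutten, R. Lavi, and Y. Shi, "Approximating generalized network design under (dis)economies of scale with applications to energy efficiency," *Journal of the ACM*, vol. 67, no. 1, 2020.

[13] K. Li, Y. Li, and V. Nagarajan, "Tight analysis for online generalized network design with power functions," arXiv:2611.30912, 2026.

[14] D. Chakrabarty, R. Krishnaswamy, S. Li, and S. Narayanan, "Capacitated network design on undirected graphs," in *Proceedings of APPROX-RANDOM*, 2013.

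[15] A. Gupta, A. Kumar, and T. Roughgarden, "Simpler and better approximation algorithms for network design," in *Proceedings of ACM STOC*, 2003, pp. 365–372.

[16] D. R. Karger, P. N. Klein, and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *Journal of the ACM*, vol. 42, no. 2, pp. 321–328, 1995.

[17] Y. Mansour and D. Peleg, "An approximation algorithm for minimum-cost network design," Technical Report, Weizmann Institute of Science, 1994.

[18] S. Chechik and C. Wulff-Nilsen, "Near-optimal light spanners," *ACM Transactions on Algorithms*, vol. 14, no. 3, 2018.

[19] S. Bhattacharya, T. Saranurak, and P. Sukprasert, "Simple dynamic spanners with near-optimal recourse against an adaptive adversary," in *Proceedings of ESA*, 2022.

[20] Y. Dodis and S. Khanna, "Designing networks with bounded pairwise distance," in *Proceedings of ACM STOC*, 1999, pp. 750–759.

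[21] G. Bodwin, "An alternate proof of near-optimal light spanners," arXiv:2305.18647; also in *Proceedings of SOSA*, 2024.

[22] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, vol. 12, pp. 251–257, 1963.

[23] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM Journal on Computing*, vol. 24, no. 2, pp. 296–317, 1995.

[24] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, no. 3, pp. 501–555, 1998.

[25] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, pp. 763–803, 1998.

[26] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, pp. 634–652, 1998.
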